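# The Cost of a Second Resource: Tight Bounds for MDPs with Continuous State Spaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents must often plan under limits on several continuous resources. With one resource and Phase-type consumption, value iteration can be carried out analytically and high accuracy is cheap. We determine the cost of accuracy with $d\ge2$ resources, when $d$, the consumption rate and the budget are fixed.

We give an algorithm that finds an $\epsilon$-optimal policy for an MDP $\mathcal M$ in $|\mathcal M|\,\epsilon^{-d/2-o(1)}$ operations, and we prove that the exponent is optimal in the worst case. For every small $\epsilon$ there is an acyclic MDP with $O(\log\log(1/\epsilon))$ states in which every $\epsilon$-optimal policy has at least $\epsilon^{-d/2+o(1)}$ connected regions, whatever their shape. Under the Strong Exponential Time Hypothesis, the exponent $d/2$ is also optimal for computing the largest difference between two value functions, whatever representation is used. These instances contain transitions that consume only one resource. If there are two resources and every transition consumes both, $\epsilon^{-1/2+o(1)}$ regions can still be necessary.

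**Categories and Subject Descriptors:** I.2.8 [Artificial Intelligence]: Problem Solving, Control Methods, and Search—*dynamic programming*

**General Terms:** Algorithms, Theory

**Keywords:** Continuous State Markov Decision Process, Multiple Resources, Phase-Type Distributions, Value Iteration, Lower Bounds

## 1. INTRODUCTION

A planetary rover has limited time, energy and storage, and it does not know in advance how much of each an action will use. Bresina et al. [3] posed planning under such uncertainty as a challenge for AI. Three kinds of methods bear on it.

The first kind partitions the resource space. Feng et al. [6] and Li and Littman [10] use piecewise constant or linear functions on rectangles, and Meuleau et al. [13] add heuristic search. These methods handle any number $d$ of resources, but a piecewise constant grid with error $\epsilon$ has order $\epsilon^{-d}$ cells. The second kind samples the state space [14], at a cost that is again a power of $1/\epsilon$.

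The third kind is analytical. The CPH algorithm of Marecki, Topol and Tambe [12] models the consumption of one resource by Phase-type distributions and performs each convolution in closed form. Such methods can beat every fixed power of $1/\epsilon$. For time-bounded reachability, Fearnley et al. [5, Lemmas 8–11] obtain $\epsilon$-optimal policies with $O(\epsilon^{-1/k})$ pieces for any fixed $k$, with a constant polynomial in the size of the model. Their argument rests on a differential equation with a piecewise linear right-hand side, so it also applies to the model of [12].

Marecki et al. note that their model extends to several resources, but they treat only one. It is natural to ask whether the advantage of analytical methods extends as well. The lower bounds we know of do not decide this. Those of Chow and Tsitsiklis [4] count queries to unknown transition densities and costs, whereas here the model is a short list of numbers. Those of Gaubert et al. [8] concern one particular family of basis functions.

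We show that the advantage is lost at the second resource, and we find the exact worst-case exponent. For fixed $d\ge 2$, rate and budget:

- An $\epsilon$-optimal policy with $O(\epsilon^{-d/2})$ convex regions per state and action can be computed in $|\mathcal M|\,\epsilon^{-d/2-o(1)}$ operations (Theorem 1).
- MDPs of size polylogarithmic in $1/\epsilon$ can require $\epsilon^{-d/2+o(1)}$ connected regions (Theorem 2). This bound is unconditional. It applies to every method that, like CPH, lists regions with one action each, whatever formulas it attaches to them.
- Under the Strong Exponential Time Hypothesis, no method improves the exponent $d/2$ for comparing two value functions. Even a single value costs a fixed power of $1/\epsilon$ (Theorem 3).

We borrow three ideas. Representing semiconvex functions by maxima of paraboloids comes from max-plus methods [1, 7]. Encoding signed quantities as differences of MDP values appears in [2, 11]. Composing triangle waves is familiar from depth separations for neural networks [15]. The new ingredients are a fast convolution for the paraboloid representation and an identity that lets a two-resource Bellman update compose two waves.

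## 2. ILLUSTRATIVE DOMAIN

Consider a rover for which driving consumes energy and taking images consumes storage. Suppose that its preference between two actions alternates $N$ times as the energy level varies.

If energy is the only resource, each earlier action convolves this oscillation with a density in the same variable, which damps it by a factor of order $N$. Fine structure therefore fades quickly. With two resources, a decision can compare a function of energy with a function of storage, and the preceding action can average over storage alone. This can evaluate one oscillating function at the value of another.

The precise statement concerns the triangle wave $\tau(v)=\operatorname{dist}(v,2\mathbb Z)$. We write $z_+=\max(z,0)$.

**LEMMA 1.** *For every real $v$,*
$$\int_{\mathbb R}\Big[(\tau(w)-|v-w|)_+-(1-\tau(w)-|v-w|)_+\Big]\,dw=\tau(v)-\tfrac12 .$$

PROOF. Let $J(v)$ be the integral of the first term. It is even and 2-periodic, so take $v\in[0,1]$. The first term equals $(2w-v)_+$ on $[0,v]$, equals $v$ on $[v,1]$, equals $(2+v-2w)_+$ on $[1,2]$, and vanishes elsewhere. Its integral is $v^2/4+v(1-v)+v^2/4$. Hence $J=\tau-\tau^2/2$.

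Since $1-\tau(w)=\tau(w+1)$, the second term integrates to $J(v+1)=(1-\tau(v)^2)/2$. Subtracting gives the claim. □

For integers $M$ we have $\tau(M\tau(v))=\tau(Mv)$. Thus one averaging step can multiply two frequencies, and $n$ steps can reach a frequency that is doubly exponential in $n$. Section 5 does this while keeping the amplitude almost as large as any value function allows.

## 3. CONTINUOUS STATE MDPS

### 3.1 Model

There are finitely many discrete states $s$, each with a finite action set $A_s$. A state without actions is terminal and has value 0. The remaining resources form a vector $x\in\Omega=[0,\Delta]^d$.

An action is a probability distribution over finitely many *links*. A link $l$ has a probability $P_l$, a target state $s_l$, a reward $R_l\in[0,1]$, and a nonzero vector $k_l\in\{0,1,2,3\}^d$. It consumes, of each resource $i$, the sum of $(k_l)_i$ independent exponential variables of rate $\lambda$. If some resource runs out, execution stops and the link pays nothing. Otherwise the agent receives $R_l$ and continues from $s_l$. We choose units so that $\lambda=1$.

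For $d=1$ this is the model of [12]. Independent Phase-type consumptions are expressed as they are there, by uniformization and intermediate states with a single action. We call an MDP *full* if every link consumes every resource.

Let $p_i\diamond f$ be the convolution of $f$ with the density $e^{-t}$ in coordinate $i$. Let $p^k\diamond f$ apply this operation $k_i$ times for each $i$. The optimal values satisfy
$$Q_{s,a}=\sum_{l\in a}P_l\;p^{k_l}\diamond(R_l+V_{s_l}),\qquad V_s=\max_{a\in A_s}Q_{s,a}. \tag{1}$$

### 3.2 Notation

We write $|x|=\sum_i x_i$, $\|x\|$ for the Euclidean norm, $\mathbf 1=(1,\dots,1)$, and $\mathbf e_i$ for the unit vectors. The number of links is $|\mathcal M|$. Constants may depend on $d$ and $\Delta$, but not on $\mathcal M$ or $\epsilon$.

Let $I_i$ integrate in coordinate $i$ from 0 to $x_i$, and let $I^k=\prod_iI_i^{k_i}$. Directly from the definitions,
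$$p^k\diamond\big(e^{-|x|}f\big)=e^{-|x|}\,I^kf. \tag{2}$$

A policy $\pi$ assigns an action to each pair $(s,x)$ measurably. It is *$\epsilon$-optimal* if $V^\pi_s(x)\ge V_s(x)-\epsilon$ for all $s$ and $x$. Its number of *connected regions* at $s$ is the least number of connected sets that partition $\Omega$ and on each of which $\pi(s,\cdot)$ is constant. The number of *convex regions* is defined in the same way.

## 4. SOLUTION METHOD

We first show that all value functions are semiconvex. We then store them in tables of mesh about $\sqrt\epsilon$ and perform each Bellman update in time nearly linear in the table size.

In this section we split each link into a chain of links with $k_l\in\{\mathbf e_1,\dots,\mathbf e_d\}$, paying the reward on the last one. Let $V^n$ and $Q^n$ be the iterates of (1) from $V^0=0$.

### 4.1 Value Function

Call a function $f$ on $[0,\Delta]^m$, $m\le d$, *regular* if $|f|\le K$, $f$ is $K$-Lipschitz, and $f+K\|x\|^2$ is convex.

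**LEMMA 2.** *For a suitable constant $K$, all functions $V^n_s$, $Q^n_{s,a}$ and $R+V_s^n$ with $R\in[0,1]$ are regular.*

PROOF. Call
$$\Gamma(x)=e^{-|x|}\sum_{k\in\mathbb N^d}c_k\frac{x^k}{k!},\qquad 0\le c_k\le|k|,$$
a *Gamma function*. These functions and their first two derivatives are uniformly bounded on $\Omega$. Let $\mathcal G$ be the class of pointwise suprema of Gamma functions. For large $K$, the function $R+f$ is regular for all $f\in\mathcal G$ and $R\in[0,1]$.

The class $\mathcal G$ contains 0 and is closed under maxima and convex combinations. It remains to show that $f\in\mathcal G$ implies $p_i\diamond(R+f)\in\mathcal G$.

Let $x^v$ be $x$ with $x_i$ replaced by $vx_i$. By (2),
$$\big(p_i\diamond(R+f)\big)(x)=e^{-|x|}\,x_i\int_0^1e^{|x^v|}\big(R+f(x^v)\big)\,dv .$$
Inside the integral, replace $f$ by a Gamma function $\Gamma_v\le f$ that depends on $v$ as a step function. The result is a Gamma function, because its coefficient at $k+\mathbf e_i$ is
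$$(k_i+1)\int_0^1v^{k_i}\big(R+c_k(v)\big)\,dv\in[0,|k|+1]$$
and its other coefficients are 0. It lies below $p_i\diamond(R+f)$. By equicontinuity, the $\Gamma_v$ can be chosen to make it arbitrarily close at any given point. □

### 4.2 Implementing Value Iteration

Fix a small mesh $h=\Delta2^{-r}$. The notation $\tilde O$ hides powers of $\log(1/h)$. A *$\delta$-oracle* for $f$ returns $f(x)$ within $\delta$ at any requested point. We always take $\delta\ge h^2$.

We use the following fact. *The minimum of a convex $O(1)$-Lipschitz function $\varphi$ on a box of bounded size and dimension can be found within $O(\delta)$ by $\tilde O(1)$ calls to a $\delta$-oracle.*

In one dimension, query the three quarter points of the current interval. If an outer reading differs from the middle one by more than $2\delta$, convexity lets us discard at least a quarter of the interval. Otherwise the outer values are within $4\delta$ of the middle value. Convexity then shows that the minimum is within $8\delta$ of the middle value, and we stop. We also stop when the interval is shorter than $\delta$. In higher dimensions, apply this procedure recursively to partial minima, which are again convex and Lipschitz.

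For regular $f$, define
$$\hat f(z)=\min_x\big(f(x)+2K\|x-z\|^2\big).$$
A *table* for $f$ lists approximate values of $\hat f$ on a grid $Z$ of mesh $h$ that covers $[-1,\Delta+1]^m$.

**LEMMA 3.** *For regular $f$ and every $x$,*
$$f(x)-O(h^2)\le\max_{z\in Z}\big(\hat f(z)-2K\|x-z\|^2\big)\le f(x). \tag{3}$$
*A table with error $O(\delta)$ can be built with $\tilde O(h^{-m})$ calls to a $\delta$-oracle for $f$. The table provides an $O(\delta)$-oracle for $f$ that takes $\tilde O(1)$ operations per call.*

PROOF. Put $\varphi_x(z)=\hat f(z)-2K\|x-z\|^2$. This function is at most $f(x)$. It is concave in $z$, being a minimum of affine functions.

Regularity gives a vector $g$ with $\|g\|\le K$ such that
$$f(x+y)\ge f(x)+g\cdot y-K\|y\|^2$$
whenever $x+y$ is in the box. At boundary points, $g$ is obtained as a limit. Let $z_x=x+g/(4K)$. Expanding the squares gives
$$\varphi_x(z)\ge f(x)+\min_y\big(K\|y\|^2-4K\,y\cdot(z-z_x)\big)\ge f(x)-4K\|z-z_x\|^2 .$$
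This proves (3) and shows that $\varphi_x$ attains its maximum $f(x)$ at $z_x\in[-1,\Delta+1]^m$.

Each $\hat f(z)$ is a convex minimum, so the fact above builds the table.

The function $\hat f-2K\|z\|^2$ is concave. The function
$$\hat f(z)+2K\|z\|^2=\min_x\big(f(x)+K\|x\|^2+K\|x-2z\|^2\big)$$
is convex, as a partial minimum of a jointly convex function. Hence multilinear interpolation of $\hat f$ has error $O(h^2)$. The table therefore gives an $O(\delta)$-oracle for $\varphi_x$, and maximizing $\varphi_x$ returns $f(x)$ within $O(\delta)$. □

Computing a convolution separately for every table entry would cost an extra factor $1/h$. The next lemma avoids this.

**LEMMA 4.** *Let $f$ be regular on $\Omega$ and have a $\delta$-oracle that takes $\tilde O(1)$ operations. After $\tilde O(h^{-d})$ operations, $p_i\diamond f$ has an $O(\delta+h^2\log(1/h))$-oracle that takes $\tilde O(1)$ operations.*

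PROOF. Take $i=1$ and write $x=(x_1,x')$. For every dyadic subinterval $J$ of $[0,\Delta]$ of length $|J|\ge h$, let
$$f_J(x')=\frac1{|J|}\int_Je^{t-\Delta}f(t,x')\,dt .$$
This is a regular function of $d-1$ variables.

By regularity, the derivative of the integrand in $t$ has total variation $O(1)$. The trapezoid rule of mesh $h$ therefore computes the integral within $O(h^2)$. This gives an $O(\delta+h^2/|J|)$-oracle for $f_J$ at cost $\tilde O(|J|/h)$ per call.

Tabulate every $f_J$ by Lemma 3. The intervals of each length cost $\tilde O(h^{-d})$ in total, and there are $O(\log(1/h))$ lengths.

To evaluate the convolution at $x$, split $[0,x_1]$ into $O(\log(1/h))$ dyadic intervals and a remainder $J_0$ shorter than $h$. Then
$$(p_1\diamond f)(x)=e^{\Delta-x_1}\Big(\sum_J|J|\,f_J(x')+\int_{J_0}e^{t-\Delta}f(t,x')\,dt\Big).$$
Use the tables for the sum and one oracle call for the remainder. Each interval $J$, including $J_0$, contributes error $O(|J|\delta+h^2)$. □

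### 4.3 Algorithm and Error Analysis

**Algorithm 1** SOLVE($\mathcal M,n,h$)

```
1: tabulate V_s^0 = 0 for every state s
2: for j = 1 ... n do
3:    for every link l, build an oracle for its term in (1)   (Lemma 4)
4:    form oracles for Q^j and V^j by weighted sums and maxima
5:    tabulate every V_s^j                                    (Lemma 3)
6: tabulate every Q_{s,a}^n
```

**THEOREM 1.** *Fix $d\ge1$ and $\Delta$. With $|\mathcal M|\,\epsilon^{-d/2-o(1)}$ arithmetic operations one can compute:*

*(i) tables from which any $V_s(x)$ can be obtained within $\epsilon$ in $(\log(1/\epsilon))^{O(1)}$ operations;*

*(ii) an $\epsilon$-optimal policy with $O(|A_s|\,\epsilon^{-d/2})$ convex regions at each state $s$, given as the cells of a maximum of paraboloids;*

*(iii) the number $\max_x\big(V_s(x)-V_{s'}(x)\big)$ within $\epsilon$, for given states $s,s'$.*

PROOF. Generate the successive consumptions of each resource as the gaps of its own Poisson process. Under any policy, the number of completed links is at most a Poisson variable $N$ of mean $d\Delta$. Stopping after $n$ iterations therefore changes $V$ and $Q$ by at most
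$$\mathbb E(N-n)_+\le\mathbb E\binom N{n+1}=\frac{(d\Delta)^{n+1}}{(n+1)!}.$$
For any constant $c>0$, this is at most $c\epsilon$ for some $n=O(\log(1/\epsilon)/\log\log(1/\epsilon))$.

By Lemmas 3 and 4, the final oracles and tables have error at most $C^{n+1}h^2\log(1/h)$ for a constant $C$. Since $C^{n+1}=\epsilon^{-o(1)}$, this is at most $c\epsilon$ for some $h=\epsilon^{1/2+o(1)}$. Each iteration costs $\tilde O(|\mathcal M|h^{-d})$. Rounding to $O(\log(|\mathcal M|/\epsilon))$ bits is absorbed in the oracle errors. This proves (i).

For (ii), tabulate the $Q^n_{s,a}$ once more, with mesh about $\sqrt{c\epsilon}$. At $(s,x)$, choose the pair $(a,z)$ whose paraboloid in (3) is highest, breaking ties in a fixed order, and execute $a$. Differences of these paraboloids are affine, so each pair is chosen on a convex set.

The chosen action satisfies $Q_{s,a}(x)\ge V_s(x)-O(c\epsilon)$. The expected number of decisions is at most $1+d\Delta$. Summing the losses along an execution shows that the policy is $\epsilon$-optimal for small $c$.

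For (iii), note that $f\le g+b$ implies $\hat f\le\hat g+b$. Conversely, if $\hat f\le\hat g+b$ on $Z$, then $f\le g+b+O(h^2)$ by (3). So the largest difference between corresponding entries of the two tables is the required estimate. □

## 5. HARD INSTANCES

From now on $d\ge2$ and $\Delta=1$. We describe the instances as circuits of integrals and maxima. We first convert circuits into MDPs and then build circuits for high-frequency waves.

### 5.1 Circuits

An *expression of weight $w$* has the form $F^+-F^-$, where each of $F^+,F^-$ is a maximum of at most $w$ linear forms. The forms together involve at most $w$ given functions. They have no constant terms, and their coefficients are rationals of absolute value at most $w$.

Expressions are closed under sums, scalar multiples and maxima. For maxima, use
$$\max(F^+-F^-,\,G^+-G^-)=\max(F^++G^-,\,G^++F^-)-(F^-+G^-).$$
A bounded number of these operations, with scalars of size at most $w$, turns weight $w\ge2$ into weight $w^{O(1)}$.

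A *circuit* on $[0,H]^d$ is a sequence of functions. Each is either a *source* $I^k1$, or a *gate* $I^kF$ where $F$ is an expression in earlier functions. Here $k\in\{0,1,2\}^d$ is nonzero. The *depth* is the length of the longest chain of dependencies. The circuit is *full* if every $k$ has only positive entries.

**LEMMA 5.** *Consider a circuit with $n$ functions and depth $D$, and an expression $E$ in those functions. Suppose all expressions have weight at most $w$, where $w\ge H\ge2$ are integers. One can construct in polynomial time an acyclic MDP with $O(n)$ states, $O(nw^2)$ links, and states $s^+,s^-$ such that*
$$V_{s^+}(x)-V_{s^-}(x)=\gamma\,e^{-|x|}E(Hx)\quad\text{on }[0,1]^d,\qquad\gamma\ge w^{-O(D)}. \tag{4}$$
*If the circuit is full, so is the MDP.*

PROOF. For each function $u$ of the circuit we construct two distributions over links. Their values $Y_u^\pm$, computed as in (1), will satisfy
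$$Y_u^+-Y_u^-=\gamma_u\,e^{-|x|}u(Hx),\qquad\gamma_u>0 .$$

*Sources.* Since $p_i\diamond1=1-e^{-x_i}$, inclusion and exclusion together with (2) give
$$e^{-|x|}I^k1=\sum_{j\in\{0,1\}^d}(-1)^{|j|}\,p^{k+j}\diamond1 .$$
Use links with consumption $k+j$ and reward 1 that lead to a terminal state. Take the uniform distribution over even $|j|$ for $Y_u^+$, and over odd $|j|$ for $Y_u^-$. Then $\gamma_u=2^{1-d}H^{-|k|}$.

*Expressions.* Let $F=F^+-F^-$ involve $u_1,\dots,u_q$, and put $\gamma_0=\min_l\gamma_{u_l}$. For each form $\sum_lc_lu_l$ in $F$, create an action that uses the distribution of $Y^\pm_{u_l}$ with probability
$$\frac1{2q}\Big(1\pm\frac{\gamma_0\,c_l}{\gamma_{u_l}\,w}\Big).$$
These probabilities are nonnegative and sum to 1. The value of the action is
$$\frac1{2q}\sum_l\big(Y_{u_l}^++Y_{u_l}^-\big)+\frac{\gamma_0}{2qw}\,e^{-|x|}\sum_lc_lu_l(Hx).$$
The first term is the same for all these actions. Create one state with the actions of $F^+$ and another with those of $F^-$. Their values differ by $\frac{\gamma_0}{2qw}e^{-|x|}F(Hx)$.

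*Gates.* For $u=I^kF$, let $Y_u^\pm$ be single links to these two states, with consumption $k$ and reward 0. By (2), $\gamma_u=\gamma_0H^{-|k|}/(2qw)$.

Each level of the circuit loses a factor $w^{O(1)}$. Applying the construction for expressions to $E$ gives (4). □

### 5.2 Constants and Cutoffs

Every function in a circuit vanishes at the origin, so constants have to be manufactured. The function
$$\rho(x)=(2d+1)!\,\big(x_1\cdots x_d\,(1-|x|)\big)_+$$
is an expression in the sources $I^{\mathbf 1}1$ and $I^{\mathbf 1+\mathbf e_i}1$. It is a Dirichlet probability density, and each coordinate has mean $1/(d+1)$ under it. Define
$$U=I^{\mathbf 1}\rho,\qquad X_i=I^{\mathbf 1+\mathbf e_i}\rho+\frac{U}{d+1}.$$
Only full sources and gates have been used.

On $[1,H]^d$ we have $U=1$ and $X_i=x_i$. Whenever an expression below contains a constant or a coordinate, it is written in terms of $U$ and the $X_i$.

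Since $U$ is nonnegative and nondecreasing in each coordinate, $X_i\le(x_i+1)U$ everywhere. For $t\ge1$, the expression
$$G_t=\Big(\min_i\big(X_i-(t+1)U\big)\Big)_+$$
therefore vanishes outside $[t,H]^d$. On that cube it equals $\min_i(x_i-t-1)_+$.

Define the cutoff $[F]_t=\max(-G_t,\min(F,G_t))$. It vanishes outside $[t,H]^d$ and wherever $F$ vanishes. It equals $F$ at every point of $[t+3,H]^d$ where $|F|\le2$.

### 5.3 Waves

We treat two cases together. In the *general case*, $d\ge2$ and $\kappa=2$. In the *full case*, $d=2$, $\kappa=4$, and the circuit must be full.

Let $\ell(j)$ be the number of binary digits of $j$, with $\ell(0)=0$. Put $t_j=2+6\ell(j)$.

**LEMMA 6.** *Let $m\ge2$ and $H=t_m+6$. In each case there is a circuit with $O(m)$ functions and depth $O(\log m)$ with the following property. For every $i\le d$ and $0\le j\le m$, some expression in the circuit equals*
$$2^{-\kappa j}\,\tau(2^jx_i)\quad\text{on }[t_j,H]^d .$$
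*All weights are $H^{O(1)}$, and all coefficients have $O(m)$ bits. The expressions for $j=m$ depend on only $O(\log m)$ functions of the circuit.*

PROOF. For $j=0$, use $\tau(v)=v+2\sum_{r=1}^H(-1)^r(v-r)_+$ on $[0,H]$. This is a difference of two convex functions with $O(H)$ linear pieces each.

For $j\ge1$, set
$$N=2^{\lfloor j/2\rfloor},\quad M=2^{\lfloor(j-1)/2\rfloor},\quad\alpha=N^{-\kappa},\quad t=t_j-6,\quad y_0=t+4 .$$
Then $2NM=2^j$, $M\le N\le2M$, and $y_0$ is even. Write $\xi=x_i$, and let $y=x_{i'}$ be any other coordinate. By induction and rescaling, there are expressions equal on $[t,H]^d$ to
$$f=\alpha\tau(N\xi),\qquad g=\alpha\tau(My).$$
On this cube we also have $\alpha\tau(2N\xi)=\alpha-|2f-\alpha|$.

For an expression $W$, define
$$\Phi(W)=\Big(\frac gM-|W-\alpha(y-y_0)|\Big)_+-\Big(\frac{\alpha-g}M-|W-\alpha(y-y_0)|\Big)_+ .$$
Suppose that on $[t,H]^d$ the function $W$ is independent of $y$ and takes values in $[0,\alpha]$. On that cube, $|\Phi(W)|\le1$, and $\Phi(W)$ vanishes unless $t+3\le y\le t+6$. Apply Lemma 1 with $w=M(y-y_0)$ and $v=MW/\alpha$. It gives
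$$\int_{t+3}^{t+6}\Phi(W)\,dy=\frac\alpha{M^2}\Big(\tau(MW/\alpha)-\frac12\Big). \tag{5}$$

*General case.* Take $W=\alpha\tau(2N\xi)$ and add the gate $u=I_{i'}[\Phi(W)]_t$. At a point of $[t+6,H]^d$, the cutoff removes the part of the integral with $y<t$ and leaves the rest unchanged. By (5),
$$u+\frac\alpha{2M^2}=\frac\alpha{M^2}\,\tau(2^j\xi)$$
on that cube. The amplitude $(NM)^{-2}$ is at least $2^{-2j}$, and we scale it down to that value.

*Full case.* Now the gates must integrate in $\xi$ as well, and we undo the resulting smoothing. For $r=1,2$, put
$$W_r=\min\big(\alpha\tau(rN\xi),\ \alpha rN(\xi-y_0)_+\big).$$
On $[t,H]^2$, this is 0 for $\xi\le y_0$ and $\alpha\tau(rN\xi)$ for $\xi\ge y_0$. The coefficient $\alpha rN$ is at most 2.

Add the gates $u_r=I_1I_2[\Phi(W_r)-\Phi(0)]_t$. Within $[t,H]^2$, the difference in brackets vanishes outside $[t+3,H]^2$, so the cutoff leaves it unchanged there. By (5), on $[t+6,H]^2$,
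$$v_r:=u_r-\frac{\alpha(\xi-y_0)}{2M^2}=\frac\alpha{rNM^3}\,\sigma(rNM\xi),\qquad\text{where }\ \sigma(v)=\int_0^v\Big(\tau-\frac12\Big).$$
Here $\sigma$ is 2-periodic, and $|\sigma(v)|=\{v\}(1-\{v\})/2$ with $\{v\}$ the fractional part. It follows that
$$8|\sigma(v)|-2|\sigma(2v)|=\tau(2v).$$
Indeed, both sides are even and 1-periodic, and both equal $2v$ on $[0,\frac12]$. Hence
$$8|v_1|-4|v_2|=\frac\alpha{NM^3}\,\tau(2^j\xi).$$
The amplitude $N^{-5}M^{-3}$ is at least $2^{-4j}$, and we scale it down to that value.

In both cases the new wave is formed by a bounded number of operations from the new gates, $U$ and $X_i$. Weights therefore stay $H^{O(1)}$ at every level. Each step at least halves $j$, which gives the depth. Starting from $m$, each level of the recursion uses at most two consecutive indices, which gives the last claim. □

## 6. LOWER BOUNDS

### 6.1 Policy Size

**THEOREM 2.** *Fix $d\ge2$ and $\Delta=1$. For every sufficiently small $\epsilon$ there is an acyclic MDP with $O(\log\log(1/\epsilon))$ states, description length $(\log(1/\epsilon))^{O(1)}$, and states $s,s_0$ such that:*

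*(a) every $\epsilon$-optimal policy has at least $\epsilon^{-d/2+o(1)}$ connected regions at $s$;*

*(b) every policy that is within $\epsilon$ of optimal at the single initial point $(s_0,\mathbf 1)$ has at least $\epsilon^{-d/2+o(1)}$ convex regions at $s$.*

*For $d=2$ there is also a full MDP with these properties, with the bound $\epsilon^{-1/2+o(1)}$ in (a) and (b).*

PROOF. By Lemma 6, a circuit with $O(\log m)$ functions has an expression that equals
$$E=b\Big(\frac12-\sum_i\tau(2^mx_i)\Big),\qquad b=2^{-\kappa m},$$
on $[H-2,H]^d$. Apply Lemma 5, which gives $\gamma\ge2^{-O(\log^2m)}$.

Add a state $s$ that has the actions of both $s^+$ and $s^-$. Call these actions positive and negative, respectively. By (4), choosing an action whose sign is opposite to that of $E(Hx)$ loses at least $\gamma e^{-d}|E(Hx)|$. Add also a state $s_0$ with a single link to $s$, of consumption $\mathbf 1$ and reward 0.

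The interior of $[H-2,H]^d$ contains $(2^m-1)^d$ points of $2^{1-m}\mathbb Z^d$. Each is the center of a *cell* of side $2^{1-m}$ contained in that cube, and the cells have disjoint interiors. In local coordinates $z\in[-1,1]^d$ on a cell,
$$E=b\big(\tfrac12-\|z\|_1\big).$$

(a) Suppose $\epsilon<\gamma e^{-d}b/2$. An $\epsilon$-optimal policy must choose a positive action at the center of each cell and a negative action on its whole boundary. A connected region that contains a center therefore lies inside its cell. So there are at least $(2^m-1)^d$ regions.

(b) Call $\{\|z\|_1\le\frac14\}$ the *core* of a cell, and call the part of the cell with $\|z\|_1\ge\frac34$ its *wall*. A *mistake* is a negative action in a core or a positive action in a wall. Each mistake loses at least $\gamma e^{-d}b/4$.

Consider a cell whose interior contains no whole region. A convex region $C$ that meets the core then contains a boundary point $z_0$ of the cell. The map $z\mapsto(7z_0+z)/8$ sends $C\cap\text{core}$ into $C\cap\text{wall}$. Thus
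$$\operatorname{vol}(C\cap\text{wall})\ge8^{-d}\operatorname{vol}(C\cap\text{core}).$$
Sum this over the regions with positive actions, and add the part of the core covered by negative actions. The mistakes in the cell have volume at least $8^{-d}\operatorname{vol}(\text{core})$.

If there are fewer than $(2^m-1)^d/2$ regions, this holds in at least half of the cells. After rescaling to $[0,1]^d$, the mistakes then have volume at least a constant times $H^{-d}$. Starting from $(s_0,\mathbf 1)$, the resource vector on arrival at $s$ has density at least $e^{-d}$ on $[0,1]^d$. So the policy loses at least $c\gamma bH^{-d}$ for a constant $c>0$.

Both conclusions hold whenever $\epsilon\le2^{-\kappa m-C_0\log^2m}$, for a suitable constant $C_0$. The largest such $m$ satisfies $2^m=\epsilon^{-1/\kappa+o(1)}$. This gives $\epsilon^{-d/\kappa+o(1)}$ regions with $O(\log m)$ states. □

### 6.2 Running Time

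Theorem 2 leaves room for algorithms that never list regions. We address these under the Strong Exponential Time Hypothesis (SETH) [9]. It states that for every $\eta>0$ there is a $k$ such that satisfiability of $k$-CNF formulas with $n$ variables cannot be decided in time $O(2^{(1-\eta)n})$.

**THEOREM 3.** *Assume SETH, and fix $d\ge2$ and $\eta>0$. For acyclic MDPs with $\Delta=1$ and description length $L$:*

*(a) no algorithm computes $\max_x\big(V_s(x)-V_{s'}(x)\big)$ within $\epsilon$ in time $L^{O(1)}\epsilon^{-d/2+\eta}$;*

*(b) no algorithm computes the single value $V_s(\mathbf 1)$ within $\epsilon$ in time $L^{O(1)}\epsilon^{-d/(d+2)+\eta}$.*

PROOF. We may assume that $\eta$ is small. Take a $k$-CNF formula, padded to $n=dm$ variables. Index the variables by pairs $(i,j)$ with $1\le i\le d$ and $0\le j<m$. Let $t=t_m$ and $H=t+6$. By Lemma 6, there are expressions that equal
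$$\beta_{ij}=4^{-j}\big(\tau(2^jx_i)-\tfrac12\big)$$
on $[t,H]^d$. We read the sign of $\beta_{ij}$ as the truth value of variable $(i,j)$.

As $x_i$ crosses $[H-1,H]$, the signs of $\beta_{i0},\dots,\beta_{i,m-1}$ take each of the $2^m$ patterns on one dyadic interval of length $2^{-m}$. This holds because each further wave changes sign exactly once in each earlier interval, at its midpoint. On the middle half of each final interval,
$$|\beta_{ij}|\ge4^{-j}\,2^j\,2^{-m-2}\ge4^{-m-1}.$$

For each literal $l$ of variable $(i,j)$, add the gate
$$z_l=I_{i'}\min\big((\pm\beta_{ij})_+,\,G_t\big),$$
where $i'\ne i$ and the sign is that of the literal. On $[t+3,H]^d$, we have $z_l=0$ if $\pm\beta_{ij}\le0$, and $z_l\ge|\beta_{ij}|$ otherwise. Define
$$E=\Big(\min\Big\{\min_{\text{clauses }C}\ \sum_{l\in C}z_l,\ \ \min_i\big(X_i-(t+4)U\big)\Big\}\Big)_+ .$$
This equals $\max(F,0)-F$, where $F$ is a maximum of polynomially many linear forms. So $E$ has weight $n^{O(1)}$ for fixed $k$.

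The function $E$ vanishes outside $[t+3,H]^d$. If $E(x)>0$, the signs at $x$ satisfy every clause. Thus $E\equiv0$ when the formula is unsatisfiable. When it is satisfiable, $E\ge4^{-m-1}$ on a cube of side $2^{-m-1}$ inside $[H-1,H]^d$.

Lemma 5 gives an MDP of polynomial description length, with $\gamma\ge2^{-O(\log^2n)}$.

(a) Estimating $\max_x(V_{s^+}-V_{s^-})$ within some $\epsilon=2^{-2m-O(\log^2n)}$ decides satisfiability. The assumed algorithm would do this in time $2^{(1-2\eta/d)n+o(n)}$ for every $k$, contradicting SETH.

(b) Add the gate $u=I^{\mathbf 1}E$ and apply Lemma 5 with output $u$. The number $u(H\mathbf 1)$ is 0 for an unsatisfiable formula. For a satisfiable one it is at least $4^{-m-1}2^{-d(m+1)}$. So it suffices to estimate $V_{s^+}(\mathbf 1)$ and $V_{s^-}(\mathbf 1)$ within some $\epsilon=2^{-(d+2)m-O(\log^2n)}$. The assumed algorithm would take time $2^{(1-\eta(d+2)/d)n+o(n)}$, again contradicting SETH. □

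## 7. SUMMARY

For a fixed rate and budget, and up to factors polynomial in the size of the model, the worst-case exponent of $1/\epsilon$ in the number of policy regions is 0 for one resource and exactly $d/2$ for $d\ge2$ resources. Semiconvexity and a fast convolution achieve $d/2$. The lower bound arises because a second resource lets Bellman updates compose functions. Under SETH, $d/2$ is also the exact exponent for the time needed to compare two value functions. An extension of CPH to several resources may work well on particular domains, but it cannot improve these exponents.

Three questions remain open. Our hard MDPs depend on $\epsilon$, and we have not shown that a single fixed MDP comes close to the exponent $d/2$. For full MDPs with two resources, we only place the exponent between $1/2$ and $1$. Finally, we have no algorithm that matches Theorem 3(b) for a single value.
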